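# A gradient projection method for smooth nonconvex stochastic optimal control problems with expected integral state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a gradient projection method for stochastic optimal control with deterministic controls, nonlinear drift and $r$ expected integral state constraints. The data are $C^\infty$ with growth bounds, the cost is coercive, and the averaged Hamiltonian is strongly convex in the control. Neither the cost nor the feasible set has to be convex. Let $e_N=\Delta t^2+\varepsilon_N$, where $\varepsilon_N$ bounds the errors in the computed gradients and constraint values, and suppose that the returned multiplier lies below a prescribed cap. Near a nondegenerate Karush–Kuhn–Tucker (KKT) pair, the multiplier and the cell averages of the control have error $O(e_N)$. Without nondegeneracy, and for constraint levels outside a set of Hausdorff dimension at most $r-1$, the multiplier error is $O((e_N+\text{cost error})^{1-\eta})$ for every $\eta>0$. If the control acts linearly through the range of an uncontrolled diffusion coefficient and has an analytic cost, then the multiplier is within $O(e_N)$ of a KKT multiplier, outside a lower dimensional set of levels. A Monte Carlo scheme without regression gives $\varepsilon_N=O(\Delta t^2)$ with high probability. Examples show that the exceptional levels, the loss $\eta$ and the cost term cannot be removed in general.

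## 1 Introduction

We study the numerical solution of stochastic optimal control problems (SOCPs) in which finitely many expected time integrals of the state are constrained. Fix $T>0$ and a $d$-dimensional Brownian motion $W$. A *control* is a bounded measurable deterministic function $u:[0,T]\to\mathbb R^m$. Its state solves

$$dy_t=b(t,y_t,u(t))\,dt+\sigma(t,y_t,u(t))\,dW_t,\qquad y_0=y^0\in\mathbb R^n. \tag{1.1}$$

The problem is to minimize

$$J(u)=\mathbb E\Big[\int_0^T\big(h(t,y_t)+j(u(t))\big)dt+k(y_T)\Big] \tag{1.2}$$

subject to the componentwise inequality

$$G(u)=\int_0^T\mathbb E[g(t,y_t)]\,dt\le\delta\in\mathbb R^r. \tag{1.3}$$

We call $\delta$ the *level*.

Gradient projection for SOCPs with control constraints was developed in [6] and shown to be first order accurate in [8]. Adjoint equations solved along single sample paths replace conditional expectations in [1], and a batch version has first order accuracy under strong convexity [17]. For adapted controls with expectation constraints, [13] establishes duality and convergence rates for the optimal value.

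The closest work is that of Wang and Liu [20], whose method is carried over to a stochastic parabolic equation in [21]. They take $g=y$, an affine drift with $|b_u|$ bounded away from zero, and a Lipschitz, strongly monotone gradient $J'$. Their main estimate, proved in one dimension, is

$$\|u^*-u^{i,N}\|+|\mu^*-\mu^{i,N}|\le C(\Delta t+\varepsilon_N),\qquad i\to\infty. \tag{1.4}$$

Here $\mu^*$ is the multiplier and $\varepsilon_N$ is the gradient error, which they bound in terms of regression errors. The affine drift makes the feasible set a half-space, and strong monotonicity makes the iteration contract. The multiplier estimate is deduced from the control estimate.

That deduction is not available for general nonconvex problems, because solutions can be degenerate or nonisolated. In finite dimensions, linear error bounds for KKT systems rest on second order conditions such as noncriticality [9]. Conditions of this kind become generic when both the objective and the level are perturbed [16, 5]. Perturbing only the level yields constraint qualifications [2], but does not remove degeneracy. We show that it nevertheless suffices for the multiplier.

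Our results assume smooth data, a coercive cost and a Legendre condition (Assumptions 2.1 and 2.2). They concern the output $(\hat u,\hat\mu)$ of a method with a small fixed step size and a stopping test, provided $\hat\mu$ lies below a chosen cap $M$. This proviso can be checked on the output. Put $e_N=\Delta t^2+\varepsilon_N$, and let $\mathcal P$ denote averaging over the time cells.

1. Near a nondegenerate KKT pair, $\|\hat u-\mathcal Pu^*\|+|\hat\mu-\mu^*|\le Ce_N$ (Theorem 4.3). For smooth data this covers the setting of [20], where it replaces $\Delta t$ by $\Delta t^2$ in the multiplier estimate.
2. For all levels outside a set of Hausdorff dimension at most $r-1$, every KKT pair with multiplier in $[0,M]^r$ and every $\eta\in(0,1)$ satisfy
$$|\hat\mu-\mu^*|\le C\big(e_N+|J(\hat u)-J(u^*)|\big)^{1-\eta}$$
(Theorem 4.6). No constraint qualification, second order sufficient condition, uniqueness or analyticity is assumed.
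3. Suppose that $\sigma$ is uncontrolled, $b=b_0+\sigma\beta u$ with $\beta$ smooth and bounded, and $j$ is analytic. Then $|\hat\mu-\mu^*|\le Ce_N$ for some KKT pair, for all levels outside a lower dimensional set (Theorem 4.8). For $r=1$, and for bounded ranges of levels and initial controls, this set is finite.
4. A sampling scheme achieves $\varepsilon_N=O(\Delta t^2)$ with high probability (Theorem 4.10).

We require more smoothness than [20]. The constants depend on the level and are not explicit. In the absence of convexity, the KKT pair that is approximated need not be a global minimizer.

Several tools are borrowed. The iteration is the $\ell_1$ penalty linearization step [7]. The gain from cell averages follows [11], the extrapolation is that of [18], and the recursive estimate of the constraint is modeled on [12]. The multiplier analysis uses a Lyapunov–Schmidt reduction as in [15] and the polynomial approximation method of Yomdin [22]. Differentiation of KKT relations along definable curves appears in [2, 3]. The analytic case is akin to Teissier's generic bound of a parameter derivative by a gradient in complex analytic families [19].

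Section 2 sets up the optimality system. Section 3 describes the projection step and the discretization of the control. Section 4 contains the algorithm and the error estimates. Section 5 gives examples of sharpness.

## 2 Optimality condition system

We use the following notation.

- $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2([0,T];\mathbb R^m)$. The space $X=C([0,T];\mathbb R^m)$ carries the norm $\|\cdot\|_\infty$.
- $F_0=J$, $F_a=G_a$ for $1\le a\le r$, and $\mathcal L(u,\mu)=J(u)+\mu\cdot G(u)$. A prime on these functionals denotes the gradient in $u$. Sums over $a$ run from $1$ to $r$ unless indicated otherwise.
- $M>0$ is fixed, and $\Phi(u)=J(u)+M\sum_a(G_a(u)-\delta_a)_+$.
- $\mathcal C_R$ is the compact set of $(w,\mu)\in X\times[0,M]^r$ such that $\|w\|_\infty$ and the Lipschitz constant of $w$ are at most $R$.

**Assumption 2.1.** The functions $b,\sigma,h,j,k,g$ are $C^\infty$. They and all their partial derivatives grow at most polynomially in $y$, uniformly in $t$ and in control values $v$ from bounded sets. Moreover,

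$$|(b,\sigma)(t,0,v)|+\sum_{1\le|\alpha|\le2}|\partial_y^\alpha(b,\sigma)(t,y,v)|\le C(1+|v|).$$

Enlarge the state to $Y=(y,z_0,\dots,z_r)$, where $dz_0=(h+j)dt$, $dz_a=g_a\,dt$ and $Y^0=(y^0,0)$. Let $A_t^v$ be its generator for the control value $v$, and let $P^u_{s,t}$ be its transition operators. Then $F_a(u)=P^u_{0,T}\varphi_a(Y^0)$, where $\varphi_0=k(y)+z_0$ and $\varphi_a=z_a$ for $a\ge1$.

These operators act on smooth functions whose derivatives have polynomial growth. Call a set of such functions *bounded* if each derivative has a common polynomial bound on the set. Call a family of operators *bounded* if it maps each bounded set into a bounded set. For operators, $O(\varepsilon)$ means $\varepsilon$ times a member of a bounded family.

We use two standard consequences of the moment bounds for the derivatives of stochastic flows [10, Chapter 2], [18]. For $\|u\|_\infty\le R$:

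- the operators $P^u_{s,t}$ form a bounded family, as do the Euler transition operators over any number of steps in $[0,T]$;
- the equations $\partial_tP^u_{s,t}=P^u_{s,t}A_t^{u(t)}$ and $\partial_sP^u_{s,t}=-A_s^{u(s)}P^u_{s,t}$ hold in integrated form.

The added coordinates are plain time integrals and do not affect these facts. Define the averaged Hamiltonians

$$H_a^u(t,v)=P^u_{0,t}A_t^vP^u_{t,T}\varphi_a(Y^0),\qquad H^{u,\mu}=H_0^u+\sum_a\mu_aH_a^u.$$

**Lemma 2.1.** *Let Assumption 2.1 hold, and let $\|u\|_\infty,\|w\|_\infty,|v|\le R$ and $0\le a\le r$. The constants below depend on $R$, except in (b).*

*(a) Each $\partial_v^\alpha H_a^u(t,v)$ is bounded, Lipschitz in $t$, and Lipschitz in $u$ for the norm $\|\cdot\|$. With $F_a'(u)(t)=\partial_vH_a^u(t,u(t))$,*

$$F_a(w)-F_a(u)=(F_a'(u),w-u)+O(\|w-u\|^2). \tag{2.1}$$

*(b) $|\partial_vH_a^u(t,0)|$ has a bound that depends only on a bound for $\|u\|$.*

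*(c) There is a bounded matrix kernel $K_a^u$ such that*

$$\partial_vH_a^w(t,v)-\partial_vH_a^u(t,v)=\int_0^TK_a^u(t,v,\theta)(w-u)(\theta)\,d\theta+O(\|w-u\|^2). \tag{2.2}$$

*If $u$ is $R$-Lipschitz, the kernel is Lipschitz on each of the sets $\{\theta<t\}$ and $\{\theta>t\}$.*

*(d) The map $F_a':X\to X$ is $C^\infty$.*

*Proof.* Differentiating $\theta\mapsto P^w_{s,\theta}P^u_{\theta,t}$ gives

$$P^w_{s,t}-P^u_{s,t}=\int_s^tP^w_{s,\theta}\big(A_\theta^{w(\theta)}-A_\theta^{u(\theta)}\big)P^u_{\theta,t}\,d\theta=O(\|w-u\|).$$

Insert this bound into the integral and expand the generator in $v$. The result is

$$P^w_{s,t}-P^u_{s,t}=\int_s^tP^u_{s,\theta}\,\partial_vA_\theta^{u(\theta)}\,P^u_{\theta,t}\cdot(w-u)(\theta)\,d\theta+O(\|w-u\|^2). \tag{2.3}$$

The Kolmogorov equations show that $P^u_{s,t}$ is Lipschitz in $s$ and $t$ in the same operator sense. This proves (a).

Applying (2.3) to the two transition operators in $H_a^u$ proves (c). For $\theta<t$ the kernel is

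$$P^u_{0,\theta}\,\partial_vA_\theta^{u(\theta)}\,P^u_{\theta,t}\,\partial_vA_t^v\,P^u_{t,T}\varphi_a(Y^0),$$

and for $\theta>t$ the two generator factors occur in the opposite order.

The quantity in (b) is bounded in terms of moments of the state and of the first two derivatives of its flow. By Itô's formula and Assumption 2.1, these moments satisfy Gronwall inequalities with coefficient $C(1+|u(t)|^2)$. This proves (b).

For (d), consider expressions $P^u_{0,t_1}B_1P^u_{t_1,t_2}\cdots B_lP^u_{t_l,T}\varphi_a(Y^0)$ with $B_i=\partial_v^{\alpha_i}A_{t_i}^{u(t_i)}$. Replace $u$ by $u+w$ and use (2.3) and Taylor's formula. Up to $O(\|w\|_\infty^2)$, uniformly in the times, the increment is a finite sum of expressions of the same kind. Each is multiplied by a component of some $w(t_i)$, or integrated against a component of $w$. By induction, $F_a'$ is $C^\infty$ from $X$ to the bounded functions. By (a), it takes values in the closed subspace $X$. ∎

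**Assumption 2.2.**

- $J$ is bounded below, and its sublevel sets are bounded in the norm $\|\cdot\|$.
- For each $R$ there is $c>0$ such that $\partial_v^2H^{u,\mu}(t,v)\ge c\,\mathrm{Id}$ for all $t,v$, all $\mu\in[0,M]^r$ and all controls with $\|u\|\le R$.

**Remark 2.2.** Assumption 2.2 holds for every $M$ in each of the following cases.

(i) The drift is affine in $v$, $\sigma$ does not depend on $v$, $j$ is strongly convex, and $h,k$ are bounded below. Then $H^{u,\mu}-j$ is affine in $v$. No structure in $y$ is needed.

(ii) The hypotheses of [20] hold. Then $J$ is strongly convex, and $H_1^u$ is affine in $v$. Apply strong monotonicity of $J'$ to the two controls that equal $v$ and $v'$ on an interval of length $\varepsilon$ containing $t$, and equal $u$ elsewhere. Divide by $\varepsilon$ and let $\varepsilon\to0$. By Lemma 2.1(a), $\partial_vH_0^u(t,\cdot)$ is strongly monotone with the same constant.

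Assumptions 2.1 and 2.2 are in force from now on.

**Definition 2.3.** A pair $(w,\mu)\in X\times[0,M]^r$ is an *$\varepsilon$-solution* at level $\delta$ if

$$\|\mathcal L'(w,\mu)\|_\infty\le\varepsilon,\qquad G_a(w)\le\delta_a+\varepsilon,\qquad \mu_a\big(G_a(w)-\delta_a+\varepsilon\big)\ge0\quad(1\le a\le r). \tag{2.4}$$

A *KKT pair* is a $0$-solution.

For $\varepsilon=0$, (2.4) is the usual first order system, restricted to multipliers in $[0,M]^r$. The next lemma shows that requiring continuity of the control loses nothing.

**Lemma 2.4.** *(a) If $\|u\|_\infty\le R$ and $\mu\in[0,M]^r$, the equation $\partial_vH^{u,\mu}(t,w(t))=0$ has a unique solution $w$. It satisfies $(w,\mu)\in\mathcal C_{R'}$, with $R'$ depending only on $R$. In particular, a control with $\mathcal L'(u,\mu)=0$ has a Lipschitz version.*

*(b) For $(u,\mu)\in\mathcal C_R$, the derivative $\mathcal L''(u,\mu):X\to X$ is symmetric for $(\cdot,\cdot)$. It is the sum of an isomorphism and a compact operator.*

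*Proof.* Strong convexity gives existence, uniqueness and $c|w(t)|\le|\partial_vH^{u,\mu}(t,0)|$. It also gives

$$c|w(t)-w(s)|\le|\partial_vH^{u,\mu}(s,w(s))-\partial_vH^{u,\mu}(t,w(s))|\le C|t-s|.$$

This proves (a).

By (2.2), $\mathcal L''$ is multiplication by $\partial_v^2H^{u,\mu}(t,u(t))$ plus an integral operator. The multiplication is invertible. By Lemma 2.1(c), the integral operator maps bounded subsets of $X$ to bounded, uniformly Lipschitz sets, so it is compact. Symmetry holds because $\mathcal L(\cdot,\mu)$ is $C^2$ on $X$. ∎

Call the problem *analytic* if all the maps $F_a':X\to X$ are real analytic. Noise can produce this property from data that are merely smooth in the state.

**Lemma 2.5.** *Suppose that $\sigma=\sigma(t,y)$ and $b=b_0(t,y)+\sigma(t,y)\beta(t,y)v$, where $\beta$ is smooth and bounded with derivatives of polynomial growth. If $j$ is real analytic, then the problem is analytic.*

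*Proof.* Let $x^{t,y}$ be the flow with zero control. Put

$$\Xi_0=\int_t^Th(\theta,x_\theta^{t,y})d\theta+k(x_T^{t,y}),\qquad \Xi_a=\int_t^Tg_a(\theta,x_\theta^{t,y})d\theta.$$

For a complex valued continuous $u$ let

$$\ell^u_{t,s}(y)=\int_t^s\beta u\cdot dW_\theta-\frac12\int_t^s\beta u\cdot\beta u\,d\theta,$$

where $\beta$ is evaluated at $(\theta,x^{t,y}_\theta)$ and the dot is bilinear. For real $u$, Girsanov's theorem gives

$$F_a'(u)(t)=\mathbf 1_{a=0}\,j'(u(t))+\mathbb E\Big[e^{\ell^u_{0,t}(y^0)}\big((\sigma\beta)^{\top}p_a^u\big)(t,x_t^{0,y^0})\Big], \tag{2.5}$$

where

$$p_a^u(t,y)=\mathbb E\Big[e^{\ell^u_{t,T}(y)}\big(\nabla_y\Xi_a+\Xi_a\nabla_y\ell^u_{t,T}(y)\big)\Big].$$

Since $\beta$ is bounded, the exponentials have moments of all orders, uniformly for complex $u$ in a bounded set. The moments of the other factors grow polynomially in $y$. Hence the expectation in (2.5) is bounded on bounded sets of complex controls, uniformly in $t$.

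For each $t$, this expectation is entire on every complex line, by the theorems of Fubini and Morera. Cauchy's estimates make the resulting power series converge uniformly in $t$. A locally bounded map between Banach spaces that is holomorphic on lines is holomorphic, so this term is analytic in the supremum norm.

Finally, $u\mapsto j'(u(\cdot))$ is analytic on $X$, because $j'$ extends holomorphically near every compact set. ∎

## 3 Gradient projection method and temporal discretization for control

### 3.1 Gradient projection method

With a nonlinear drift there is no explicit projection onto the feasible set, so we linearize the constraints. Let $u$ be the current control. Let $D_a$ approximate $F_a'(u)$, and let $\gamma$ approximate $G(u)$. For a step size $\rho>0$ choose

$$\mu\in\operatorname*{argmax}_{\mu\in[0,M]^r}\Big\{\mu\cdot(\gamma-\delta)-\frac\rho2\Big\|D_0+\sum_a\mu_aD_a\Big\|^2\Big\}, \tag{3.1}$$

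and set

$$u^+=u-\rho\Big(D_0+\sum_a\mu_aD_a\Big),\qquad \lambda_a=\gamma_a-\delta_a+(D_a,u^+-u). \tag{3.2}$$

For $r=1$ and $D_1\ne0$ the multiplier is explicit:

$$\mu=\min\Big\{M,\ \frac{(\gamma-\delta-\rho(D_1,D_0))_+}{\rho\|D_1\|^2}\Big\}.$$

If $G$ is affine and evaluated exactly, and the cap $M$ is not reached, this is the step of [20].

**Lemma 3.1.** *If $\mu_a>0$ then $\lambda_a\ge0$, and if $\mu_a<M$ then $\lambda_a\le0$. Moreover,*

$$(D_0,u^+-u)+M\sum_a(\lambda_a)_+\le M\sum_a(\gamma_a-\delta_a)_+-\frac1\rho\|u^+-u\|^2. \tag{3.3}$$

*Proof.* The gradient of the function maximized in (3.1) is $\lambda$, which gives the sign conditions. They imply $M\sum_a(\lambda_a)_+=\mu\cdot\lambda$. The left side of (3.3) therefore equals $\mu\cdot(\gamma-\delta)-\|u^+-u\|^2/\rho$. ∎

### 3.2 Temporal discretization for the control

Divide $[0,T]$ into $N$ cells $I_l$ of length $\Delta t=T/N$. Let $U_N$ be the space of controls that are constant on each cell, and let $\mathcal P$ be the orthogonal projection onto $U_N$.

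The next lemma associates a continuous control with each discrete one. The residual grows by only $O(\Delta t^2)$ in the process.

**Lemma 3.2.** *Let $u\in U_N$, $\|u\|_\infty\le R$ and $\mu\in[0,M]^r$. The function $w$ of Lemma 2.4(a) satisfies*

$$\|u-\mathcal Pw\|+\|\mathcal L'(w,\mu)\|_\infty+\sum_{a=0}^r|F_a(u)-F_a(w)|\le C\big(\|\mathcal P\mathcal L'(u,\mu)\|+\Delta t^2\big),$$

*where $C$ depends on $R$ but not on $N$.*

*Proof.* We have $\mathcal L'(u,\mu)=B(u-w)$, where

$$B(t)=\int_0^1\partial_v^2H^{u,\mu}\big(t,w(t)+s(u(t)-w(t))\big)ds\ge c\,\mathrm{Id}.$$

The matrix $B$ is Lipschitz on each cell, with a uniform constant. Averaging over cells gives

$$\mathcal P\mathcal L'(u,\mu)=(\mathcal PB)(u-\mathcal Pw)+\mathcal P\big[(B-\mathcal PB)(\mathcal Pw-w)\big].$$

The last term is $O(\Delta t^2)$, so $\|u-\mathcal Pw\|$ has the stated bound.

Next expand at $w$ by (2.1) and (2.2). The function $\mathcal Pw-w$ is $O(\Delta t)$ and has mean zero on each cell. Its integral over a cell against a Lipschitz function is therefore $O(\Delta t^3)$. The gradient $F_a'(w)$ is Lipschitz. The kernel $K_a^w(t,v,\cdot)$ is Lipschitz except on the cell containing $t$, and that cell contributes $O(\Delta t^2)$. Hence

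$$|F_a(\mathcal Pw)-F_a(w)|+|\partial_vH_a^{\mathcal Pw}(t,v)-\partial_vH_a^w(t,v)|\le C\Delta t^2 \tag{3.4}$$

for bounded $v$. This estimate uses only that $w$ is bounded and Lipschitz.

By Lemma 2.1(a), replacing $\mathcal Pw$ with $u$ in (3.4) costs $C\|u-\mathcal Pw\|$. The proof is completed by the identity

$$\mathcal L'(w,\mu)(t)=\partial_vH^{w,\mu}(t,w(t))-\partial_vH^{u,\mu}(t,w(t)).\qquad∎$$

## 4 Fully discrete iterative scheme and error estimates

### 4.1 Fully discrete iterative scheme

**Algorithm 1.** Choose $\rho>0$, a tolerance $\tau>0$ and $u^0\in U_N$. For $i=0,1,\dots$:

1. Compute approximations $D_a^i\in U_N$ of $\mathcal PF_a'(u^i)$ for $0\le a\le r$, and $\gamma^i$ of $G(u^i)$.
2. Compute $\mu^i$, $u^{i+1}$ and $\lambda^i$ from (3.1)–(3.2). Put $s_i=\|u^{i+1}-u^i\|$.
3. If $s_i\le\rho\tau$, set $i_*=i$ and return $(\hat u,\hat\mu)=(u^i,\mu^i)$.

The output is *uncapped* if $\max_a\hat\mu_a<M$. Put $\xi^i=\gamma^i-G(u^i)$. Given $\varepsilon_N\ge0$, call step $i$ *accurate* if

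$$\max_{0\le a\le r}\|D_a^i-\mathcal PF_a'(u^i)\|\le\varepsilon_N,\qquad|\xi^i|\le\varepsilon_N,\qquad|\xi^i-\xi^{i-1}|\le\varepsilon_Ns_{i-1}. \tag{4.1}$$

The last condition is omitted for $i=0$. If $G$ and $\mathcal PG'$ are evaluated exactly, the gradient error $\varepsilon_N$ of [20] satisfies (4.1).

Step 1 can be carried out as follows. For $u\in U_N$, let $Y_T^{(1)}$ and $Y_T^{(2)}$ be the Euler approximations of $Y_T$ with steps $\Delta t$ and $\Delta t/2$. Set

$$Z_a(u)=2\varphi_a(Y_T^{(2)})-\varphi_a(Y_T^{(1)}).$$

The gradient $Z_a'(u)\in U_N$ equals $\Delta t^{-1}\partial Z_a/\partial u_l$ on $I_l$, where $u_l$ is the value of $u$ there. One backward sweep along each Euler path computes it. At step $i$, draw $L$ new independent Brownian paths and write $\langle\cdot\rangle_i$ for the sample mean. Define

$$D_a^i=\langle Z_a'(u^i)\rangle_i,\qquad\gamma_a^0=\langle Z_a(u^0)\rangle_0,\qquad\gamma_a^i=\gamma_a^{i-1}+\langle Z_a(u^i)-Z_a(u^{i-1})\rangle_i. \tag{4.2}$$

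This choice is analyzed in Theorem 4.10. The earlier results hold for any method that produces accurate steps.

### 4.2 Error estimates

Fix $R_0>0$ and put $e_N=\Delta t^2+\varepsilon_N$. We impose

$$\|u^0\|_\infty,\,|\delta|\le R_0,\qquad\rho\le\rho_0,\qquad\varepsilon_N\le c_0\sqrt{\Delta t},\qquad\tau=C_\tau e_N\ \text{ with }C_\tau\ge1/c_0. \tag{4.3}$$

The numbers $\rho_0$ and $c_0$ come from the next lemma, and $\rho,C_\tau$ are kept fixed. Constants never depend on $N$, $\varepsilon_N$ or $u^0$. In the theorems, the constants and the required smallness of $e_N$ may depend on $\delta$. Write

$$\Phi_i=J(u^i)+M\sum_a(\gamma_a^i-\delta_a)_+.$$

**Lemma 4.1.** *There are $\rho_0,c_0\in(0,1]$, a number $R$ and a set $\mathcal C=\mathcal C_{R'}$, depending only on the data, $M$ and $R_0$, with the following property. Suppose that (4.3) holds and that steps $0,\dots,i$ are executed and accurate. Then*

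$$\max_{l\le i+1}\|u^l\|_\infty\le R,\qquad\Phi_{l+1}\le\Phi_l-\frac{s_l^2}{2\rho}\quad(l<i),\qquad\sum_{l\le i}s_l^2\le C. \tag{4.4}$$

*There is also $w^i$ such that $(w^i,\mu^i)\in\mathcal C$ and*

$$\|u^i-\mathcal Pw^i\|+|J(u^i)-J(w^i)|+\|\mathcal L'(w^i,\mu^i)\|_\infty+|G(w^i)-\delta-\lambda^i|\le C(e_N+s_i). \tag{4.5}$$

*If $\max_a\mu_a^i<M$, then $(w^i,\mu^i)$ is a $C(e_N+s_i)$-solution. If all steps are accurate, the algorithm stops, with $i_*\le Ce_N^{-2}$.*

*Proof.* Under (4.3), $\Phi_0$ has an upper bound $\bar\Phi$ depending only on the data, $M$ and $R_0$. The set $\{J\le\bar\Phi\}$ is bounded in $L^2$. On this set, Assumption 2.2 and Lemma 2.1(b) give

$$\partial_v^2H^{u,\mu}\ge c\,\mathrm{Id},\qquad|\partial_vH^{u,\mu}(t,0)|\le C_0.$$

Put $R=\max\{R_0,(C_0+1)/c\}$. Let $C_1$ bound $\partial_v^2H^{u,\mu}$ for $\|u\|_\infty,|v|\le R$. We require $\rho_0C_1\le1$ and $(1+Mr)c_0\le1/4$.

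**Step 1: the uniform bound.** Suppose that $J(u^l)\le\bar\Phi$, $\|u^l\|_\infty\le R$ and step $l$ is accurate. On each cell,

$$u^{l+1}=(\mathrm{Id}-\rho B)u^l-\rho\,\mathcal P\big[\partial_vH^{u^l,\mu^l}(\cdot,0)\big]-\rho\,\mathrm{err},$$

where $B$ is symmetric with $c\,\mathrm{Id}\le B\le C_1\mathrm{Id}$. Since $\mathrm{err}\in U_N$, we have $\|\mathrm{err}\|_\infty\le(1+Mr)\varepsilon_N/\sqrt{\Delta t}\le1$. Thus

$$\|u^{l+1}\|_\infty\le(1-\rho c)R+\rho(C_0+1)\le R.$$

**Step 2: descent.** Suppose in addition that step $l+1$ is executed and accurate. By (2.1) and (4.1),

$$\begin{aligned}J(u^{l+1})&=J(u^l)+(D_0^l,u^{l+1}-u^l)+O(s_l^2+\varepsilon_Ns_l),\\ \gamma^{l+1}-\delta&=\lambda^l+O(s_l^2+\varepsilon_Ns_l).\end{aligned} \tag{4.6}$$

Together with (3.3) this gives

$$\Phi_{l+1}\le\Phi_l-s_l^2/\rho+C_2(s_l^2+\varepsilon_Ns_l),$$

where $C_2$ does not depend on $\rho$ or $c_0$. The algorithm did not stop at $l$, so $\varepsilon_N\le c_0\tau\le c_0s_l/\rho$. If $C_2\rho_0\le1/4$ and $C_2c_0\le1/4$, we obtain the descent inequality in (4.4). In particular $J(u^{l+1})\le\Phi_{l+1}\le\bar\Phi$.

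Induction now proves the first two claims in (4.4). The third follows because $J$ is bounded below and $s_i\le2R\sqrt T$. Since $s_l>\rho\tau$ before the stop, it also gives the bound on $i_*$.

**Step 3: the residual.** By (3.2) and (4.1),

$$\|\mathcal P\mathcal L'(u^i,\mu^i)\|+|G(u^i)-\delta-\lambda^i|\le C(\varepsilon_N+s_i).$$

Lemma 3.2 gives (4.5). If $\max_a\mu_a^i<M$, the sign conditions of Lemma 3.1 give (2.4). ∎

**Assumption 4.1.** Condition (4.3) holds, and all executed steps are accurate.

Under this assumption, write $\hat w=w^{i_*}$. For an uncapped output, $(\hat w,\hat\mu)\in\mathcal C$ is a $Ce_N$-solution, and

$$\|\hat u-\mathcal P\hat w\|+|J(\hat u)-J(\hat w)|\le Ce_N,\qquad G_a(\hat u)\le\delta_a+Ce_N. \tag{4.7}$$

**Remark 4.2.** Consider the following condition.

> (Q) No $(w,\mu)\in\mathcal C$ satisfies $\mathcal L'(w,\mu)=0$, $\max_a\mu_a=M$ and $\mu_a(G_a(w)-\delta_a)\ge0$ for all $a$.

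By (4.5), Lemma 3.1 and compactness, (Q) implies $\max_a\mu_a^i<M$ whenever $e_N+s_i$ is small. The output is then uncapped for small $e_N$.

In the setting of [20], (Q) holds if $M>\mu^*$. A violating pair would satisfy

$$(J'(w)-J'(u^*),w-u^*)=-(M-\mu^*)(G(w)-G(u^*))\le0.$$

This forces $w=u^*$ and then $G'=0$, which is excluded there.

For a nonconvex instance, take $m=n=r=1$, $b=b_0(t,y)+v$, $\sigma=\sigma(t,y)$, $g=y$, $j=v^2/2$, and $h_y,k'$ bounded. The derivative of the flow is positive, with mean between two positive constants. Hence $c(T-t)\le G'(u)(t)\le C$ and $|J'(u)-u|\le C$ for all $u$. If $\mathcal L'(w,M)=0$, then

$$G(w)=G(0)+\int_0^1(G'(sw),w)\,ds\le C-c'M.$$

So (Q) holds for all large $M$.

We first estimate the control. Call a KKT pair $(u^*,\mu^*)$ *nondegenerate* if zero is the only solution $(v,\nu)\in X\times\mathbb R^r$ of

$$\mathcal L''v+\sum_a\nu_aG_a'=0,\qquad\begin{cases}\nu_a=0,&G_a(u^*)<\delta_a,\\(G_a',v)=0,&\mu_a^*>0,\\\min\{\nu_a,-(G_a',v)\}=0,&\text{otherwise},\end{cases} \tag{4.8}$$

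where the derivatives are taken at $(u^*,\mu^*)$. Every solution of (4.8) has $(\mathcal L''v,v)=0$. So the pair is nondegenerate if the active gradients are independent and $\mathcal L''$ is positive on the nonzero critical directions. This includes the setting of [20]. Strict complementarity is not required.

**Theorem 4.3.** *Let Assumptions 2.1, 2.2 and 4.1 hold.*

*(a) As $e_N\to0$, uncapped outputs approach the set of KKT pairs in $\mathcal C$, in the norm of $L^2\times\mathbb R^r$.*

*(b) Each nondegenerate KKT pair $(u^*,\mu^*)$ has a neighborhood in $L^2\times\mathbb R^r$ in which, for small $e_N$, uncapped outputs satisfy*

$$\|\hat u-\mathcal Pu^*\|+|\hat\mu-\mu^*|\le C(\Delta t^2+\varepsilon_N),\qquad\|\hat u-u^*\|\le C(\Delta t+\varepsilon_N). \tag{4.9}$$

*(c) Suppose that (Q) holds and that all KKT pairs in $\mathcal C$ are nondegenerate. Then, for small $e_N$, the output satisfies (4.9) for one of these pairs, and $i_*\le C|\log e_N|$.*

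*Proof.* Part (a) follows from (4.7) and the compactness of $\mathcal C$.

For (b), we claim that every $\varepsilon$-solution $(w,\mu)\in\mathcal C$ close enough to $(u^*,\mu^*)$ satisfies

$$\|w-u^*\|_\infty+|\mu-\mu^*|\le C\varepsilon. \tag{4.10}$$

Otherwise there are $\varepsilon_l$-solutions $(w_l,\mu_l)\in\mathcal C$ that converge to the pair and whose errors $d_l>0$ in (4.10) satisfy $\varepsilon_l/d_l\to0$. By compactness the convergence is uniform, so $d_l\to0$. Put $(v_l,\nu_l)=(w_l-u^*,\mu_l-\mu^*)/d_l$. Then

$$\mathcal L''v_l+\sum_a\nu_{l,a}G_a'\to0\quad\text{in }X.$$

By Lemma 2.4(b), a subsequence of $(v_l,\nu_l)$ converges to some $(v,\nu)$ of norm one.

If constraint $a$ is inactive, then $\mu_{l,a}=0$ eventually, so $\nu_a=0$. If it is active, then $(G_a',v)\le0$. Equality holds when $\mu_a^*>0$ or $\nu_a>0$, because then $\mu_{l,a}>0$ eventually. Finally, $\nu_a\ge0$ when $\mu_a^*=0$. So $(v,\nu)$ solves (4.8), a contradiction.

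Apply (4.10) to $(\hat w,\hat\mu)$. Together with (4.7) and the Lipschitz continuity of $u^*$, this gives (4.9).

For (c), the KKT pairs in $\mathcal C$ are isolated by (4.10), so there are finitely many. The first claim follows from (a), (b) and Remark 4.2.

For $i<i_*$ we have $e_N\le s_i/\rho$. By (Q), (4.5), compactness and (4.10), there is $s_*>0$ such that each $i<i_*$ with $s_i\le s_*$ can be attached to a KKT pair with

$$\|u^i-\mathcal Pu^*\|+|\mu^i-\mu^*|\le Cs_i,\qquad\lambda^i\le0,\qquad\mu^*\cdot\lambda^i=0.$$

The last equality holds because $\mu_a^*>0$ implies $\mu_a^i>0$ when $s_*$ is small. By (4.4), only a bounded number of indices have $s_i>s_*$.

Fix one pair and set

$$\Psi_i=\Phi_i-\mu^*\cdot(\xi^i-\delta)-\mathcal L(\mathcal Pu^*,\mu^*).$$

From (4.1), (4.4) and $Mrc_0\le1/4$, we get $\Psi_{i+1}\le\Psi_i-s_i^2/(4\rho)$ for every $i<i_*$. If $i$ is attached to this pair, (4.6) gives

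$$\Psi_{i+1}=\mathcal L(u^{i+1},\mu^*)-\mathcal L(\mathcal Pu^*,\mu^*)+O(s_i^2)=O(s_i^2).$$

The second equality uses (2.1) and

$$\|\mathcal P\mathcal L'(\mathcal Pu^*,\mu^*)\|\le\|\mathcal P\mathcal L'(u^i,\mu^i)\|+Cs_i\le Cs_i.$$

The values $\Psi_{i+1}$ at attached indices are therefore bounded, and any two of them, $x<x'$, satisfy $x'-x\ge c'(|x|+\tau^2)$. Each of the intervals $[-\tau^2,\tau^2]$ and $\pm[2^l\tau^2,2^{l+1}\tau^2]$, $l\ge0$, contains a bounded number of these values. Hence $O(|\log\tau|)$ indices are attached to each pair. ∎

We now drop nondegeneracy. The control can then converge at an arbitrarily low order (Example 5.2), so the multiplier needs an argument of its own. We begin by passing to finite dimensions.

**Lemma 4.4.** *For each $R'$ there are a finite union $\mathcal B\subset\mathbb R^q$ of disjoint closed cubes, with points $x=(\mu,\zeta)\in\mathbb R^r\times\mathbb R^{q-r}$, and $C^\infty$ maps $\mathsf u$ into $X$ and $\Gamma$ into $\mathbb R^q$, defined near $\mathcal B$, with these properties.*

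*(a) $|\Gamma(x)|=\|\mathcal L'(\mathsf u(x),\mu)\|$.*

*(b) If $(w,\mu)\in\mathcal C_{R'}$ and $\|\mathcal L'(w,\mu)\|_\infty$ is small, then some $x=(\mu,\zeta)\in\mathcal B$ with the same $\mu$ satisfies $\|w-\mathsf u(x)\|_\infty\le C\|\mathcal L'(w,\mu)\|_\infty$.*

*The maps are analytic if the problem is analytic.*

*Proof.* Let $(\bar w,\bar\mu)\in\mathcal C_{R'}$ be a zero of $\mathcal L'$. By Lemma 2.4(b), $\mathcal L''$ at this point is Fredholm of index zero. Let $\Pi$ be the $L^2$ orthogonal projection onto its kernel.

If $(\mathcal L''+\Pi)v=0$, pairing with $\Pi v$ and using symmetry gives $\Pi v=0$. Then $\mathcal L''v=0$, so $v=\Pi v=0$. Hence $\mathcal L''+\Pi$ is invertible. By the inverse function theorem,

$$(w,\mu)\mapsto\big(\mathcal L'(w,\mu)+\Pi(w-\bar w),\ \mu\big)$$

has a Lipschitz local inverse $(\zeta,\mu)\mapsto(\mathsf u(\mu,\zeta),\mu)$. The inverse is smooth, and it is analytic if the problem is.

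Restrict $\zeta$ to the kernel, and use orthonormal coordinates there. Then

$$\Gamma(\mu,\zeta):=\mathcal L'(\mathsf u(\mu,\zeta),\mu)=\zeta-\Pi(\mathsf u(\mu,\zeta)-\bar w)$$

also lies in the kernel. This gives (a) on a small cube centered at $(\bar\mu,0)$. For $(w,\mu)$ near $(\bar w,\bar\mu)$, take $\zeta=\Pi(w-\bar w)$. Then $w=\mathsf u(\mu,\zeta+\mathcal L'(w,\mu))$, which gives (b) locally.

Finitely many such neighborhoods cover the zeros of $\mathcal L'$ in $\mathcal C_{R'}$. On the rest of $\mathcal C_{R'}$, the norm $\|\mathcal L'\|_\infty$ has a positive lower bound. Add dummy coordinates so that all cubes have the same dimension, and translate them along a dummy coordinate to make them disjoint. ∎

Put $f_a=F_a\circ\mathsf u$. Let $S(\delta,\varepsilon)$ be the compact set of $x=(\mu,\zeta)\in\mathcal B$ such that

$$\mu\in[0,M]^r,\quad|\Gamma(x)|\le\varepsilon,\quad f_a(x)\le\delta_a+\varepsilon,\quad\mu_a(f_a(x)-\delta_a+\varepsilon)\ge0\quad(1\le a\le r).$$

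For small $\varepsilon$, an $\varepsilon$-solution $(w,\mu)\in\mathcal C_{R'}$ yields a point $x\in S(\delta,C\varepsilon)$ with the same multiplier and with $|f_0(x)-J(w)|\le C\varepsilon$. Conversely, each $x\in S(\delta,0)$ yields the KKT pair $(\mathsf u(x),\mu)$. Define

$$\mathcal T(\varepsilon)=\{(\delta,x,x'):\ x,x'\in S(\delta,\varepsilon),\ |f_0(x)-f_0(x')|\le\varepsilon\},$$

$$\omega(\delta,\varepsilon)=\max\{\mu_a-\mu_a':\ 1\le a\le r,\ (\delta,x,x')\in\mathcal T(\varepsilon)\},$$

where $x'=(\mu',\zeta')$, and the maximum of the empty set is zero. The function $\omega$ takes values in $[0,M]$ and is nondecreasing in $\varepsilon$.

The multiplier is approximately minus the derivative of the cost with respect to the level. So two branches of approximate solutions with nearly equal costs cannot keep their multipliers apart over a long range of levels. The next lemma makes this precise.

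**Lemma 4.5.** *Let $\Lambda(x,\delta)=f_0(x)+\sum_a\mu_a(f_a(x)-\delta_a)$.*

*(a) On $S(\delta,\varepsilon)$ we have $|\Lambda-f_0|\le Mr\varepsilon$. If $x(s)$ and $\delta(s)$ are $C^1$ on an open interval and $x(s)\in S(\delta(s),\varepsilon(s))$, then*

$$\Big|\frac d{ds}\Lambda(x,\delta)+\mu\cdot\dot\delta\Big|\le C\varepsilon(s)|\dot x|. \tag{4.11}$$

*(b) Let $\delta(s)$ move with unit speed in the $a$-th coordinate direction, for $s$ in a bounded open interval $\mathcal I$. Suppose that $(\delta(s),x(s),x'(s))\in\mathcal T(\varepsilon)$, and that all coordinates of $x$ and $x'$ are $C^1$ and monotone. Then*

$$\Big|\int_{\mathcal I}(\mu_a-\mu_a')\,ds\Big|\le C\varepsilon.$$

*The constants do not depend on the curves.*

*Proof.* For each $a$, either $\mu_a=0$ or $|f_a-\delta_a|\le\varepsilon$. This gives the first claim. The chain rule gives

$$\frac d{ds}\Lambda+\mu\cdot\dot\delta=\big(\mathcal L'(\mathsf u(x),\mu),D\mathsf u(x)\dot x\big)+\sum_a\dot\mu_a(f_a-\delta_a).$$

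The first term is at most $C\varepsilon|\dot x|$ in absolute value. Where $\mu_a=0$, we also have $\dot\mu_a=0$, because $\mu_a\ge0$ on an open interval. Elsewhere $|f_a-\delta_a|\le\varepsilon$. This proves (4.11).

In (b), both curves have length at most $q\operatorname{diam}\mathcal B$, and $|\Lambda(x,\delta)-\Lambda(x',\delta)|\le(1+2Mr)\varepsilon$ throughout $\mathcal I$. Subtract the two instances of (4.11) and integrate. ∎

To find such curves we use the following facts [4]. They hold when *definable* means semialgebraic, and also when it means globally subanalytic. The second class contains the first, as well as the restriction to a closed cube of any function analytic near that cube.

- **(T1)** Sets described by first order formulas in definable sets are definable. Every definable family of nonempty sets has a definable selection.
- **(T2)** For a definable family of curves there is $N_0$ such that the domain of each curve splits into at most $N_0$ points and open intervals. On each interval, all coordinates are $C^1$ and monotone.
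- **(T3)** A definable set is a finite union of $C^1$ submanifolds, each connected by continuous definable paths.
- **(T4)** A definable function that tends to zero as $\varepsilon\downarrow0$ is $O(\varepsilon^\vartheta)$ for some $\vartheta>0$.

We also use a covering bound [23, Chapter 5].

- **(T5)** For a semialgebraic family of subsets of a fixed ball in $\mathbb R^r$, there is $C$ such that the boundary of each member can be covered by $C\ell^{1-r}$ balls of radius $\ell$, for every $\ell\in(0,1]$.

**Theorem 4.6.** *Let Assumptions 2.1 and 2.2 hold. There is a set $E\subset\mathbb R^r$ of Hausdorff dimension at most $r-1$, depending only on the data and $M$, with the following property. Let $\delta\notin E$, let $(u^*,\mu^*)$ be any KKT pair at level $\delta$, and let $\eta\in(0,1)$. Under Assumption 4.1, every uncapped output satisfies*

$$|\hat\mu-\mu^*|\le C\big(\Delta t^2+\varepsilon_N+|J(\hat u)-J(u^*)|\big)^{1-\eta}. \tag{4.12}$$

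*The constant may depend on $\delta$, $\eta$ and the pair.*

*Proof.* Fix $R'$, the corresponding reduction from Lemma 4.4, a closed ball $\mathcal D\subset\mathbb R^r$, a number $\eta\in(0,1)$ and an integer $p\ge1$.

**Step 1: polynomial approximation.** For small $\varepsilon$, divide $\mathcal B$ into $O(\varepsilon^{-q/p})$ cubes of side at most $\varepsilon^{1/p}$. On each cube, the Taylor polynomials of degree $p$ approximate $f_0,\dots,f_r$ and $\Gamma$ within $C\varepsilon^{1+1/p}\le\varepsilon/2$.

For two of these cubes, $B$ and $B'$, define $\widetilde{\mathcal T}\subset\mathcal D\times B\times B'$ by the inequalities of $\mathcal T(2\varepsilon)$, with the functions replaced by their Taylor polynomials. Then

$$\mathcal T(\varepsilon)\cap(\mathcal D\times B\times B')\subset\widetilde{\mathcal T}\subset\mathcal T(3\varepsilon). \tag{4.13}$$

Fix $a$. Let $\Sigma$ be the set of $\delta$ for which some $(\delta,x,x')\in\widetilde{\mathcal T}$ has $\mu_a-\mu_a'\ge\varepsilon^{1-\eta}$. Regard the polynomial coefficients, the cubes, and the two numbers $\varepsilon$ and $\varepsilon^{1-\eta}$ as free parameters. All the sets $\Sigma$ then belong to one semialgebraic family, which does not depend on $\varepsilon$.

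**Step 2: each $\Sigma$ is thin.** By (T1), choose the witnesses $x,x'$ semialgebraically in $\delta$ and the parameters. Restrict them to a line parallel to the $a$-th axis. By (T2), this line meets $\Sigma$ in at most $N_0$ points and intervals on which the witnesses have monotone $C^1$ coordinates. The number $N_0$ does not depend on the line, the cubes or $\varepsilon$.

By (4.13), Lemma 4.5(b) applies on each such interval $\mathcal I$. It gives $\varepsilon^{1-\eta}|\mathcal I|\le C\varepsilon$. The line therefore meets $\Sigma$ in a set of length at most $C\varepsilon^\eta$. So every point of $\Sigma$ lies within $C\varepsilon^\eta$ of $\partial\Sigma$. By (T5), $\Sigma$ is covered by $C\varepsilon^{-\eta(r-1)}$ balls of radius $C\varepsilon^\eta$.

**Step 3: the exceptional set.** Sum over $a$ and over all pairs of cubes. By (4.13), the set

$$E(\varepsilon)=\{\delta\in\mathcal D:\ \omega(\delta,\varepsilon)\ge\varepsilon^{1-\eta}\}$$

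is covered by $C\varepsilon^{-2q/p-\eta(r-1)}$ balls of radius $C\varepsilon^\eta$.

Take $\varepsilon=2^{-l}$. If $s>r-1+2q/(p\eta)$, the sum of the $s$-th powers of the radii, over all large $l$, is finite. Hence $\limsup_lE(2^{-l})$ has Hausdorff dimension at most $r-1+2q/(p\eta)$. This set does not depend on $p$, so its dimension is at most $r-1$.

Let $E$ be the union of these sets over rational $\eta$, integers $R'$, and balls $\mathcal D$ of integer radius about the origin. It has dimension at most $r-1$. For $\delta\notin E$, the monotonicity and boundedness of $\omega$ give

$$\omega(\delta,\varepsilon)\le C\varepsilon^{1-\eta}\qquad\text{for all }\varepsilon>0.$$

**Step 4: conclusion.** Choose an integer $R'$ such that $\mathcal C_{R'}$ contains $\mathcal C$ and $(u^*,\mu^*)$. This is possible by Lemma 2.4(a). Put $\varepsilon=e_N+|J(\hat u)-J(u^*)|$. If $\varepsilon$ is small, then (4.7) and Lemma 4.4 give $(\delta,x,x')\in\mathcal T(C\varepsilon)$ with multipliers $\hat\mu$ and $\mu^*$. Since $\mathcal T$ is symmetric in $x$ and $x'$,

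$$|\hat\mu-\mu^*|\le\sqrt r\,\omega(\delta,C\varepsilon)\le C\varepsilon^{1-\eta}.$$

For larger $\varepsilon$, (4.12) follows from $|\hat\mu-\mu^*|\le M\sqrt r$. ∎

**Corollary 4.7.** *In the situation of Theorem 4.6, suppose that one of the following holds:*

*(a) $\mathcal L(\cdot,\mu)$ is convex for every $\mu\in[0,M]^r$;*

*(b) $u^*$ minimizes $\Phi$ over all controls, and $\Phi(u^0)\le\inf_{U_N}\Phi+e_N$.*

*Then $|\hat\mu-\mu^*|\le C(\Delta t^2+\varepsilon_N)^{1-\eta}$.*

*Proof.* It suffices to show that $|J(\hat u)-J(u^*)|\le Ce_N$. In case (a), convexity and (2.4) give

$$J(\hat w)\le\mathcal L(\hat w,\hat\mu)-\hat\mu\cdot\delta+Ce_N\le\mathcal L(u^*,\hat\mu)-\hat\mu\cdot\delta+Ce_N\le J(u^*)+Ce_N,$$

$$J(u^*)=\mathcal L(u^*,\mu^*)-\mu^*\cdot\delta\le\mathcal L(\hat w,\mu^*)-\mu^*\cdot\delta\le J(\hat w)+Ce_N.$$

In case (b), (4.4) and (3.4) give

$$J(u^*)=\Phi(u^*)\le\Phi(\hat u)\le\Phi(u^0)+Ce_N\le\Phi(\mathcal Pu^*)+Ce_N\le J(u^*)+Ce_N.$$

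In both cases (4.7) completes the proof. ∎

Case (b) includes exact solutions of the discretized problem. A minimizer $u$ of $\Phi$ over $U_N$ satisfies $\mathcal P\mathcal L'(u,\mu)=0$ for a multiplier $\mu$ that solves (3.1) with exact data. It is bounded uniformly in $N$, by Assumption 2.2 and Lemma 2.1(b). Started at $u$, the algorithm returns $(u,\mu)$ at once. So if $\delta\notin E$ and $u^*$ minimizes $\Phi$, the uncapped discrete multipliers converge with every order below two.

For analytic problems, both the cost term and the loss $\eta$ disappear.

**Theorem 4.8.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and let the problem be analytic, for instance as in Lemma 2.5. For each level there is $\vartheta\in(0,1]$ such that, for small $e_N$, every uncapped output admits a KKT pair $(u^*,\mu^*)$ with*

$$|J(\hat u)-J(u^*)|\le Ce_N,\qquad\|\hat u-\mathcal Pu^*\|+|\hat\mu-\mu^*|\le Ce_N^\vartheta. \tag{4.14}$$

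*There is a set $E_0$, depending only on the data, $M$ and $R_0$, such that for $\delta\notin E_0$ the same pair satisfies*

$$|\hat\mu-\mu^*|\le C(\Delta t^2+\varepsilon_N). \tag{4.15}$$

*The set $E_0$ is a finite union of submanifolds of dimension less than $r$. In particular, it is finite if $r=1$.*

*Proof.* Apply Lemma 4.4 to $\mathcal C$. The objects $S$, $\mathcal T$ and $\omega$ are now globally subanalytic.

**Step 1: every level.** Fix $\delta$. If $S(\delta,0)$ is empty, compactness shows that there is no uncapped output for small $e_N$. Assume that it is nonempty.

By (T2) and (4.11), $f_0$ is constant along continuous definable paths in $S(\delta,0)$. By (T3), the set $V=f_0(S(\delta,0))$ is finite.

Choose $x(\varepsilon)\in S(\delta,\varepsilon)$ definably so as to maximize $\operatorname{dist}(f_0(x),V)$. By (T2), its coordinates are $C^1$ and monotone for small $\varepsilon>0$. It therefore has finite length and a limit $x(0)\in S(\delta,0)$. Integrating (4.11) over $(0,\varepsilon)$ gives $|\Lambda(x(\varepsilon),\delta)-f_0(x(0))|\le C\varepsilon$. Hence

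$$\operatorname{dist}(f_0(x),V)\le C\varepsilon\qquad\text{for all }x\in S(\delta,\varepsilon). \tag{4.16}$$

The function $\varepsilon\mapsto\max_{x\in S(\delta,\varepsilon)}\operatorname{dist}(x,S(\delta,0))$ is definable and tends to zero. By (T4), it is $O(\varepsilon^\vartheta)$ for some $\vartheta\in(0,1]$.

An uncapped output yields $x\in S(\delta,Ce_N)$. Let $x^*=(\mu^*,\zeta^*)$ be a nearest point of $S(\delta,0)$, and put $u^*=\mathsf u(x^*)$. Then $|x-x^*|\le Ce_N^\vartheta$, which gives the second estimate in (4.14). Since $V$ is finite, $f_0(x^*)$ is its nearest element to $f_0(x)$ when $e_N$ is small. So (4.16) gives $(\delta,x,x^*)\in\mathcal T(Ce_N)$, and the first estimate in (4.14) follows.

**Step 2: generic levels.** For each $a$, choose definable maximizers of $\mu_a-\mu_a'$ in the fibers of $\mathcal T(\varepsilon)$. The maximum is nonnegative by symmetry. Apply (T2) and Lemma 4.5(b) on lines parallel to the $a$-th axis, integrate over the other coordinates, and sum over $a$. This yields

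$$\int_{|\delta|\le R_0}\omega(\delta,\varepsilon)\,d\delta\le C\varepsilon.$$

By (T2), $\omega(\delta,\varepsilon)/\varepsilon$ has a limit in $[0,\infty]$ as $\varepsilon\downarrow0$. Let $E_0$ be the set of $\delta$ with $|\delta|\le R_0$ at which this limit is infinite. It is definable, and it has measure zero by Fatou's lemma. By (T3), it has the stated form. For $\delta\notin E_0$,

$$|\hat\mu-\mu^*|\le\sqrt r\,\omega(\delta,Ce_N)\le Ce_N.\qquad∎$$

It remains to estimate $\varepsilon_N$ for the scheme (4.2). Put $N_\sigma=1$ if $\sigma$ does not depend on the control, and $N_\sigma=N$ otherwise.

**Lemma 4.9.** *Let $u\in U_N$, $\|u\|_\infty\le R$, $0\le a\le r$ and $p\ge2$. Then*

$$|\mathbb EZ_a(u)-F_a(u)|+\|\mathbb EZ_a'(u)-\mathcal PF_a'(u)\|\le C\Delta t^2,$$

$$\mathbb E|Z_a(u)|^p\le C_p,\qquad\mathbb E\|Z_a'(u)\|^p\le C_pN_\sigma^{p/2}.$$

*Proof.* At the end of $I_l$, the derivative of the Euler state with respect to $u_l$ has $L^p$ norm $O(\sqrt{\Delta t})$. The norm is $O(\Delta t)$ if $\sigma$ is uncontrolled. The linearized Euler scheme propagates this derivative with bounded moments. Together with the moment bounds for the Euler state, this proves the last two estimates and justifies differentiation under the expectation.

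For the bias, write $O_1(s^p)$ for an operator that is $O(s^p)$ together with its gradient in $v$. Let $P$ and $Q$ be the exact operator and the one step Euler operator on $[t,t+s]$, for the constant control $v$. Three applications of Itô's formula give

$$P=\mathrm{Id}+sA_t^v+\tfrac{s^2}2\big(\partial_tA_t^v+(A_t^v)^2\big)+O_1(s^3),\qquad Q=\mathrm{Id}+sA_t^v+\tfrac{s^2}2\widetilde A_t^v+O_1(s^3).$$

Here $\widetilde A_t^v$ is the square of the generator, computed with frozen coefficients. The remainders are triple time integrals of expectations of smooth functions of polynomial growth. They can be differentiated in $v$, by (2.3) for $P$ and under the expectation for $Q$. Thus $Q-P=s^2B_t^v+O_1(s^3)$, where $B_t^v$ is a differential operator with smooth coefficients.

Let $\mathcal E_l^{(1)}$ and $\mathcal E_l^{(2)}$ be the errors over $I_l$ of one Euler step and of two half steps. With $t$ the left endpoint of $I_l$,

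$$\mathcal E_l^{(1)}=\Delta t^2B_t^{u_l}+O_1(\Delta t^3),\qquad\mathcal E_l^{(2)}=\tfrac12\Delta t^2B_t^{u_l}+O_1(\Delta t^3).$$

Hence $2\mathcal E_l^{(2)}-\mathcal E_l^{(1)}=O_1(\Delta t^3)$. For either scheme, telescoping twice gives

$$Q_{[0,N)}-P_{[0,N)}=\sum_lP_{[0,l)}\mathcal E_lP_{(l,N)}+\sum_{l'<l}Q_{[0,l')}\mathcal E_{l'}P_{(l',l)}\mathcal E_lP_{(l,N)},$$

where the subscripts indicate ordered products over cells. So $\mathbb EZ_a-F_a$ consists of $N$ terms of size $O(\Delta t^3)$ and $O(N^2)$ terms of size $O(\Delta t^4)$. It is therefore $O(\Delta t^2)$.

Now differentiate with respect to the value of $u$ on one cell. In each term, exactly one factor depends on this value. If that factor is a transition operator, differentiation gains a factor $\Delta t$. If it is an error operator, one summation index is fixed. The derivative of $\mathbb EZ_a-F_a$ is thus $O(\Delta t^3)$. Division by $\Delta t$ gives the gradient estimate. ∎

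**Theorem 4.10.** *Let Assumptions 2.1 and 2.2 hold, and fix $\kappa>0$. Run Algorithm 1 with (4.2) and (4.3), where $L\ge N_\sigma N^{4+\kappa}$ and $\varepsilon_N=C_*\Delta t^2$ for a sufficiently large constant $C_*$. Then, for every $s>0$, all steps are accurate with probability at least $1-C_sN^{-s}$. On this event, Theorems 4.3, 4.6 and 4.8 apply under their respective hypotheses, with $e_N=O(\Delta t^2)$.*

*Proof.* We use the Burkholder–Rosenthal inequality [14]. For Hilbert space valued martingale differences $m_i$ and $p\ge2$, it states that

$$\mathbb E\max_i\Big|\sum_{l\le i}m_l\Big|^p\le C_p\,\mathbb E\Big(\sum_i\mathbb E_{i-1}|m_i|^2\Big)^{p/2}+C_p\sum_i\mathbb E|m_i|^p. \tag{4.17}$$

Let $\mathcal A_i$ be the event that step $i$ is executed and all earlier steps are accurate. It is determined by the samples drawn before step $i$. By Lemma 4.1, on $\mathcal A_i$ the controls $u^0,\dots,u^i$ are bounded by $R$, and $\sum_{l<i}s_l^2\le C$. Consequently, $\mathcal A_i$ is empty for $i>CN^4$.

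Let $Z=(Z_1,\dots,Z_r)$ and $\mathsf b=\mathbb EZ-G$. By (4.2),

$$\xi^i=\mathsf b(u^i)+\sum_{l\le i}m_l,$$

where $m_l$ is the conditionally centered sample mean added to $\gamma$ at step $l$. By Lemma 4.9, on $\{u\in U_N:\|u\|_\infty\le R\}$ the function $\mathsf b$ and its Lipschitz constant are $O(\Delta t^2)$. Choose $C_*$ so large that the biases use at most half of each bound in (4.1).

Lemma 4.9 also bounds the conditional $L^p$ norm of $Z(u^i)-Z(u^{i-1})$ on $\mathcal A_i$ by $C_p\sqrt{N_\sigma}\,s_{i-1}$. Apply (4.17) to the $L$ samples of step $i$. On $\mathcal A_i$, the conditional $L^p$ norms of the centered $D_a^i$, of $m_0$, and of $m_i/s_{i-1}$ for $i\ge1$ are at most

$$C_p\sqrt{N_\sigma/L}\le C_pN^{-2-\kappa/2}.$$

Since $\sum_{i\ge1}s_{i-1}^2\mathbf 1_{\mathcal A_i}\le C$, a second application of (4.17) gives the same bound for the $L^p$ norm of $\max_i|\sum_{l\le i}m_l\mathbf 1_{\mathcal A_l}|$.

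If step $i$ is the first inaccurate step, then $\mathcal A_i$ occurs and one of these quantities exceeds $\varepsilon_N/2$. By Markov's inequality and a union bound, this has probability at most $C_pN^{4-\kappa p/2}$. Since $p$ is arbitrary, the claim follows. ∎

## 5 Examples

The following problems can be analyzed exactly. They show that the estimates above cannot be improved within the class of errors allowed by (4.1).

Take $T=1$, $r=1$, $m=n=d\in\{1,2\}$, $y^0=0$, $b=v$, a constant $\sigma$, $h=0$, $j=|v|^2/2$ and $g=y_1$. In each example $k$ is bounded below, so Remark 2.2(i) applies. With

$$x=\int_0^1u\,dt,\qquad\phi(x)=\tfrac12|x|^2+\mathbb E\,k(x+\sigma W_1),$$

we have $J(u)=\frac12\|u-x\|^2+\phi(x)$ and $G(u)=\int_0^1(1-t)u_1\,dt$. When $\sigma=\mathrm{Id}$, every polynomial $\phi$ arises from a polynomial $k$, because the heat semigroup is invertible on polynomials.

The first component of $\mathcal L'(u,\mu)$ vanishes, and the second (when $n=2$) is constant, exactly for the pairs

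$$\mu=-2\partial_1\phi(x),\qquad u(t)=x-\mu\big(\tfrac12-t\big)\mathbf e_1.$$

For these pairs,

$$G(u)=\tfrac12x_1+\tfrac16\partial_1\phi(x), \tag{5.1}$$

and the second component of $\mathcal L'$ equals $\partial_2\phi(x)$.

If such a pair is an $\varepsilon$-solution with $0<\mu<M$, then $(\mathcal Pu,\mu)$ is a possible output with $e_N=O(\varepsilon)$. To see this, take $\Delta t^2$ comparable to $\varepsilon$, and set $u^0=\mathcal Pu$, $D_1^0=\mathcal PG'$, $D_0^0=-\mu D_1^0$ and $\gamma^0=\delta$. This step is accurate with $\varepsilon_N=C\varepsilon$, and the algorithm stops at once.

**Example 5.1 (exceptional levels occur).** Let $n=1$, $\sigma=1$, $M>6$ and $\phi'(x)=x^{2p-1}-3x-3$, with an integer $p\ge2$. Then

$$\mu=6+6x-2x^{2p-1},\qquad G=\tfrac16x^{2p-1}-\tfrac12.$$

At $\delta=-\frac12$, feasibility means $x\le0$, and $\mu>0$ for all such $x$. So the only KKT pair has $x=0$ and $\mu^*=6$. A small $x$ gives an $|x|^{2p-1}$-solution with $\mu-\mu^*\sim6x$. The problem is analytic, yet the multiplier error at this level can be of order $e_N^{1/(2p-1)}$.

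In the remaining examples, $n=2$, $\delta\in(-M/3,0)$ and $\phi(x)=\frac12x_1^2+\psi(x)$, where $\psi\ge0$ and $\psi(x_1,0)=0$. The pair with $x^*=(\frac32\delta,0)$ and $\mu^*=-3\delta$ is optimal. By (5.1), a pair with $G=\delta$ satisfies

$$x_1=\tfrac32\delta-\tfrac14\partial_1\psi,\qquad\mu-\mu^*=-\tfrac32\partial_1\psi,\qquad J(u)-J(u^*)=\psi+\tfrac18(\partial_1\psi)^2. \tag{5.2}$$

**Example 5.2 (the control has no generic linear estimate).** Let $\sigma=\mathrm{Id}$ and $\psi=x_2^{2p}$ with $p\ge2$. The pair with $x=(\frac32\delta,x_2)$ has residual $2p|x_2|^{2p-1}$. Its control lies at distance $|x_2|$ from the only KKT control. So the exponent $\vartheta$ in (4.14) is at most $1/(2p-1)$ on a whole interval of levels.

**Example 5.3 (the loss $\eta$ is necessary).** Let $\sigma=0$ and

$$\psi=\psi_0(x_2)+\sum_{l\ge1}e^{-l}\,\chi\big(4l^2(x_2-1/l)\big)\,(2+\sin lx_1).$$

Here $\chi\ge0$ is smooth, supported in $(-1,1)$, and equal to one near zero. The function $\psi_0\ge0$ is smooth, vanishes on $[-2,2]$, and equals $x_2^2$ for large $|x_2|$. The supports in the sum are disjoint, and the series converges uniformly with all its derivatives.

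For $x_2=1/l$ and large $l$, the first equation in (5.2) has a solution $x_1=\frac32\delta+O(le^{-l})$. It gives a KKT pair with

$$J(u)-J(u^*)=O(e^{-l}),\qquad|\mu-\mu^*|=\tfrac32\,le^{-l}\big(|\cos(\tfrac32l\delta)|+o(1)\big).$$

The cosine factor has upper limit one. Taking $\varepsilon=e^{-l}$, we see that (4.12) with $\eta=0$ fails at every level in $(-M/3,0)$.

**Example 5.4 (the cost term is necessary).** Let $\sigma=0$ and $\psi=(2+\arctan x_1)\psi_0(x_2)$. Choose $\psi_0$ smooth and even, with $\psi_0(0)=0$, $\psi_0'>0$ on $(0,\infty)$, $\psi_0(s)=2s^2$ for large $s$, and

$$\psi_0'(s)=e^{-1/s}\sin^2(\pi/s)+e^{-1/s^3}\qquad\text{for small }s>0.$$

The optimal pair is the only KKT pair. For $x_2=1/l$ and large $l$, (5.2) gives an $O(e^{-l^3})$-solution with

$$|\mu-\mu^*|\ge c\,\psi_0(1/l)\ge c\,e^{-2l}.$$

So no positive power of $e_N$ alone bounds the multiplier error, at any level in $(-M/3,0)$. If the same $k$ is used with $\sigma=\mathrm{Id}$, Lemma 2.5 applies, and (4.15) holds at all but finitely many of these levels.

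## 6 Conclusion

For smooth coercive problems satisfying a Legendre condition, gradient projection with a capped multiplier handles nonlinear drifts and several nonlinear expected integral constraints. Uncapped outputs near a nondegenerate KKT pair have multiplier error $O(\Delta t^2+\varepsilon_N)$. At degenerate pairs the control can converge arbitrarily slowly. Nevertheless, outside a set of levels of dimension at most $r-1$, the multiplier error is almost linear in the sum of $\Delta t^2+\varepsilon_N$ and the cost error. For analytic problems, which include those of Lemma 2.5, the full order is recovered outside a lower dimensional set of levels. Adapted controls and the size of the constants near exceptional levels are not treated here.
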